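\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}

\title{A Short Proof of the Criterion for Polynomial Time Construction of Decision Trees from Decision Rule Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Durdymyradov and Moshkov studied six problems associated with a system of decision rules. For each of them, they found all pairs $(k,d)$ for which a decision tree can be constructed in polynomial time, where the maximum number $k$ of values of an attribute and the maximum length $d$ of a rule are fixed. We give a short self-contained proof of this criterion. One tree gives all positive cases, and one family of rule systems with one set of inputs gives all negative cases. The same family yields the criterion for acyclic decision graphs. As a supplement, we reprove their bounds on the depth. For three of the six problems, we also simulate in polynomial time, on a given input, a tree whose depth is at most the square of the minimum.
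\end{abstract}

{\it Keywords}: decision rule system, decision tree, acyclic decision graph, lower bound.

\section{Introduction}\label{S1}

This paper concerns the cost of turning a system of decision rules into a decision tree. Our aim is to simplify the proof of the main theorem of Durdymyradov and Moshkov \cite[Theorem 1]{DM23}, which tells exactly when this can be done in polynomial time.

The following lines of work are closest to ours:
\begin{itemize}
\item The syntactic approach, in which only the rules are known and not the data behind them. It goes back to Moshkov \cite{M98} and is developed in the papers \cite{DM23a,DM23,DM24} and the monographs \cite{Book1,Book2}. Our comparisons are with \cite{DM23,DM24}; we have not consulted the text of the monographs.
\item The size of decision trees for disjunctive normal forms. Pagallo and Haussler \cite{PH90} pointed out that a short formula may require a large tree. For the Tribes function, a disjunction of conjunctions on disjoint sets of variables, exponential lower bounds can be found in \cite{DaM}.
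\item Upper bounds on the depth of decision trees in terms of certificates \cite{BI87,HH87,T89}, surveyed in \cite{BW02}.
\end{itemize}

Given a rule system and values of its attributes, one may ask for all rules with a true left-hand side, for at least one such rule for every decision that has one, or for at least one such rule if any exists. Each question has an ordinary variant, in which an attribute takes only the values that the rules mention for it, and an extended variant, in which other values are allowed. This gives six problems.

The proof of the criterion in \cite{DM23} uses four families of hard systems (Lemmas 9, 10, 11(a), and 11(b) there) and four constructions of trees (Lemmas 12 and 13). Lower bounds are moved between the problems by Lemma 8, which rests on two lemmas from \cite{DM23a}, and the six problems are then examined in turn.

We treat the six problems together. Let $q$ be the number of possible answers to a query. Arrange the attributes in $n$ rows, let each rule say that some row is constant, and fill every row with consecutive residues modulo $q$. In all negative cases, a tree has to look at every row, and one look reveals the whole row. So the tree has at least $q^n$ terminal nodes. No padding rules and no comparisons between the problems are needed. The method of exhibiting inputs with different paths is the standard fooling set method, also used in Lemmas 9 and 10 of \cite{DM23}. Our family is a many-valued version of Tribes and extends the pairs of attributes in those lemmas. Our contribution is a choice of the system and the inputs that serves all cases at once.

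There are eight sections. Section \ref{S2} fixes the notation, and Sections \ref{S3} and \ref{S4} contain the entire proof of the main theorem. Sections \ref{S5} and \ref{S6} derive the companion criteria for graphs. Section \ref{S7} is an independent supplement on depth, and Section \ref{S8} concludes.

\section{Main Definitions and Notation}\label{S2}

The notions below are those of \cite{DM23}, phrased so that one definition covers the six problems.

\subsection{Decision Rule Systems}

\begin{definition}
A \emph{decision rule} $r$ of \emph{length} $m\ge 0$ has the form
\[
(a_{i_1}=\delta_1)\wedge\cdots\wedge(a_{i_m}=\delta_m)\rightarrow\sigma ,
\]
with distinct \emph{attributes} $a_{i_1},\ldots,a_{i_m}\in\{a_0,a_1,\ldots\}$ and nonnegative integers $\delta_1,\ldots,\delta_m,\sigma$. We write $A(r)$ for its set of attributes and $K(r)$ for its set of equations, and call $\sigma$ its \emph{decision}. A \emph{decision rule system} is a nonempty finite set of rules.
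\end{definition}

For a system $S$, let $A(S)$ be the set of its attributes, $d(S)$ the largest length of its rules, $V_S(a)$ the set of values occurring with $a$ in $S$, and $k(S)=\max_a|V_S(a)|$. For $k,d\ge1$, put $\Sigma(k,d)=\{S:k(S)=k,\ d(S)=d\}$. The \emph{size} of $S$ is the length of its description with all numbers in binary.

The letter $C$ stands for one of the \emph{ordinary} problems $AR$ (All Rules), $AD$ (All Decisions), $SR$ (Some Rules) or one of their \emph{extended} variants $EAR$, $EAD$, $ESR$. The \emph{admissible} values of $a$ are the elements of $V_S(a)$ and, in the extended problems, one more value $*$ that occurs in no rule. So for $S\in\Sigma(k,d)$, the largest number of admissible values of an attribute is
\[
q=\begin{cases}k&\text{if $C$ is ordinary},\\ k+1&\text{if $C$ is extended}.\end{cases}
\]

\begin{definition}
An \emph{input} is a set of equations that gives one admissible value to each attribute of $S$. A \emph{partial input} is a subset $\alpha$ of an input. It \emph{confirms} a rule $r$ if $K(r)\subseteq\alpha$, and it \emph{refutes} $r$ if $\alpha$ and $K(r)$ give different values to some attribute.
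\end{definition}

The problem $C$ divides $S$ into \emph{groups}. For $AR$ and $EAR$, every rule is a group by itself. For $AD$ and $EAD$, a group consists of all rules with a given decision. For $SR$ and $ESR$, the only group is $S$. In every case, the task is to present a rule confirmed by the input from each group that has such a rule.

\subsection{Decision Trees}

\begin{definition}
A \emph{decision tree} for $C(S)$ is a finite rooted tree whose terminal nodes are labeled with subsets of $S$. Every other node, called \emph{working}, queries an attribute of $S$ and has one outgoing edge for each admissible value of this attribute.
\end{definition}

For a path $\xi$ from the root to a terminal node, let $K(\xi)$ be the set of equations read along it and $\tau(\xi)$ the label of its last node. Every input $x$ has exactly one such path with $K(\xi)\subseteq x$, the \emph{path of $x$}. We say that this path confirms or refutes a rule if $K(\xi)$ does.

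\begin{definition}
A decision tree \emph{solves} $C(S)$ if the path $\xi$ of every input
\begin{itemize}
\item[(i)] confirms all rules from $\tau(\xi)$, and
\item[(ii)] refutes every rule whose group is disjoint from $\tau(\xi)$.
\end{itemize}
\end{definition}

In such a tree, by (i) and (ii),
\begin{equation}\label{E1}
\begin{gathered}
\text{for every rule $r$, the path of an input}\\
\text{refutes $r$ or confirms a rule from the group of $r$.}
\end{gathered}
\end{equation}

\section{Auxiliary Statements}\label{S3}

Fix $k,d\ge1$ and a problem $C$. The dividing line is the condition
\begin{equation}\label{E2}
q=1,\qquad\text{or}\qquad C\in\{SR,ESR\}\ \text{and}\ d=1.
\end{equation}

\begin{lemma}\label{L1}
If \eqref{E2} holds, then a decision tree solving $C(S)$ can be constructed in polynomial time for $S\in\Sigma(k,d)$.
\end{lemma}

\begin{proof}
Query the attributes in a fixed order. Stop when every group contains a confirmed rule or no attribute is left, and output all confirmed rules. Conditions (i) and (ii) hold, since a full input refutes every rule that it does not confirm.

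Each node has at most one working child. This is evident if $q=1$. In the other case of \eqref{E2}, there is only one group, and every answer except $*$ confirms a rule. So there are at most $|A(S)|$ working nodes, each with at most $q$ children, and every node is computed in polynomial time.
\end{proof}

For $n\ge1$, arrange the attributes $a_0,\ldots,a_{nd-1}$ in $n$ rows by writing $a_{i,j}=a_{di+j}$ for $0\le i<n$ and $0\le j<d$. Let $S_n$ consist of the rules
\[
r_{i,v}:\quad (a_{i,0}=v)\wedge\cdots\wedge(a_{i,d-1}=v)\rightarrow ki+v
\qquad(0\le i<n,\ 0\le v<k).
\]
Then $S_n\in\Sigma(k,d)$. All decisions are different, so the groups are single rules unless $C\in\{SR,ESR\}$. We write $k$ in place of $*$, so that the admissible values of every attribute form the set $Q=\{0,\ldots,q-1\}$.

\begin{lemma}\label{L2}
If \eqref{E2} fails, then every decision tree solving $C(S_n)$ has at least $q^n\ge2^n$ terminal nodes.
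\end{lemma}

\begin{proof}
For $u=(u_0,\ldots,u_{n-1})\in Q^n$, let $\xi$ be the path of the input
\[
a_{i,j}=(u_i+j)\bmod q\qquad(0\le i<n,\ 0\le j<d).
\]
Suppose that $\xi$ queries no attribute in row $i$. Then it neither refutes nor confirms $r_{i,0}$, so by \eqref{E1} it confirms another rule of the same group. Hence $C\in\{SR,ESR\}$, and $q,d\ge2$ because \eqref{E2} fails. But then no row of the input is constant, and no rule can be confirmed, a contradiction.

Thus, for every $i$, the set $K(\xi)$ contains an equation $a_{i,j}=\delta$, which gives $u_i=(\delta-j)\bmod q$. The path determines $u$, so the $q^n$ inputs reach different terminal nodes.
\end{proof}

\begin{exmp}
Let $k=d=2$ and $C=ESR$. Each row of an input used in the proof is $(0,1)$, $(1,*)$, or $(*,0)$. None of these confirms a rule, and either entry identifies the row.
\end{exmp}

\section{Construction of Decision Trees}\label{S4}

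As in \cite{DM23}, running time is measured in terms of the size of $S$, and an algorithm produces at most one node per step. Let $P_{DT}(C)$ be the set of pairs $(k,d)$ of positive integers such that some polynomial time algorithm transforms every $S\in\Sigma(k,d)$ into a decision tree solving $C(S)$.

\begin{theorem}[{\cite[Theorem 1]{DM23}}]\label{T1}
A pair $(k,d)$ belongs to $P_{DT}(C)$ if and only if \eqref{E2} holds. That is,
\begin{itemize}
\item[(a)] $P_{DT}(ESR)=\{(k,1):k\ge1\}$;
\item[(b)] $P_{DT}(SR)=\{(k,1):k\ge1\}\cup\{(1,d):d\ge1\}$;
\item[(c)] $P_{DT}(EAD)=P_{DT}(EAR)=\emptyset$;
\item[(d)] $P_{DT}(AD)=P_{DT}(AR)=\{(1,d):d\ge1\}$.
\end{itemize}
\end{theorem}

\begin{proof}
If \eqref{E2} holds, use Lemma \ref{L1}. Otherwise, by Lemma \ref{L2}, any algorithm makes at least $2^n$ steps on $S_n$, while $S_n$ has size $O(n\log n)$ for fixed $k$ and $d$. Statements (a)--(d) spell out \eqref{E2}, since $q=1$ means that $C$ is ordinary and $k=1$.
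\end{proof}

\section{Construction of Acyclic Decision Graphs}\label{S5}

An \emph{acyclic decision graph} is obtained by allowing a rooted directed acyclic graph instead of a tree in the definitions of Section \ref{S2}. Let $P_{DG}(C)$ be the corresponding analogue of $P_{DT}(C)$.

The positive results of this section and the next use the rule-by-rule construction of \cite{DM23}. Let $S=\{r_1,\ldots,r_t\}$. For every $i$, form a chain with one working node for each equation of $r_i$, followed by a node $w_i$. Let $e_i$ be the first node of this chain, so that $e_i=w_i$ for a rule of length $0$, and add a node $e_{t+1}$. At the node for an equation $a=\delta$ of $r_i$, query $a$, send the answer $\delta$ to the next node of the chain, and send all other answers to $e_{i+1}$. The path of an input that enters the $i$th chain either confirms $r_i$ and arrives at $w_i$, or refutes $r_i$ and jumps to $e_{i+1}$. This \emph{chain graph} is built in polynomial time.

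\begin{theorem}[{\cite[Theorem 2]{DM23}}]\label{T2}
A pair $(k,d)$ of positive integers belongs to $P_{DG}(C)$ if and only if $q=1$ or $C\in\{SR,ESR\}$.
\end{theorem}

\begin{proof}
For $q=1$, use Lemma \ref{L1}. For $C\in\{SR,ESR\}$, take the chain graph, label each $w_i$ with $\{r_i\}$ and $e_{t+1}$ with $\emptyset$, and keep the nodes reachable from $e_1$. A path ending at $w_i$ confirms $r_i$, and a path ending at $e_{t+1}$ refutes all rules.

In the remaining cases, $q\ge2$ and the groups of $S_n$ are single rules. For $u\in Q^n$, conditions (i) and (ii) force the output $\{r_{i,u_i}:u_i<k\}$ on the input $a_{i,j}=u_i$. This output determines $u$. So a graph solving $C(S_n)$ has at least $q^n$ terminal nodes and cannot be produced in polynomial time.
\end{proof}

\section{Construction of Acyclic Decision Graphs with Writing}\label{S6}

An acyclic decision graph \emph{with writing} has a single terminal node and may contain writing nodes. Each of these carries a rule and has one outgoing edge. The output $\tau(\xi)$ is now the set of rules at the writing nodes of $\xi$. Let $P_{DGW}(C)$ be the corresponding analogue of $P_{DT}(C)$.

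\begin{theorem}[{\cite[Theorem 3]{DM23}}]\label{T3}
For each of the six problems $C$, the set $P_{DGW}(C)$ consists of all pairs of positive integers.
\end{theorem}

\begin{proof}
In the chain graph, let $w_i$ write $r_i$ and lead to $e_{i+1}$. On the path of any input, each rule is either confirmed and written, or refuted and not written. This gives (i) and (ii).
\end{proof}

\section{Bounds and Algorithms for the Depth}\label{S7}

This section is not needed for Theorems \ref{T1}--\ref{T3}. It derives the remaining results of \cite{DM23} from \eqref{E1}, without the lemmas of \cite{DM23a}. The \emph{depth} of a tree is the largest number of working nodes on a path, and $h_C(S)$ is the least depth of a tree solving $C(S)$. Unless stated otherwise, $C\in\{AR,EAR,EAD,ESR\}$, and $S$ is any system with $A(S)\neq\emptyset$.

\subsection{Bounds}

Call a rule $r$ \emph{minimal} if its group has no rule $r'$ with $K(r')\subsetneq K(r)$. Let $S'$ be the set of minimal rules and $d'=d(S')$. For $AR$ and $EAR$, we have $S'=S$.

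A minimal rule $r$ is \emph{open} at a partial input $\alpha$ if $\alpha$ neither refutes $r$ nor confirms a rule from its group. Its \emph{remainder} at $\alpha$ is the nonempty set of its attributes to which $\alpha$ gives no value. A rule that is open at $\alpha$ is open at every subset of $\alpha$. If no rule is open at $\alpha$, then a tree may stop and output the confirmed rules. Indeed, in a group without a confirmed rule, all minimal rules are then refuted, and hence so are all its rules.

Let $\beta_C$ be the least integer such that, at every $\alpha$, some set of at most $\beta_C$ attributes meets the remainders of all open rules. Define $\beta_C^+\le\beta_C$ in the same way, using at each $\alpha$ only the remainders of the largest cardinality.

\begin{remark}
In the notation of \cite{DM23}, $S'$ is $R_{AD}(S)$ for $EAD$ and $R_{SR}(S)$ for $ESR$, and our parameters are $\beta_C(S')$ and $\beta_C^+(S')$. The remainders are the nonempty edges of the hypergraph $G(S'_\alpha)$ for $AR$ and $EAR$, and of $G(I_C(S'_\alpha))$ for $EAD$ and $ESR$. It makes no difference whether $\alpha$ ranges over partial inputs of $S$ or of $S'$, because attributes absent from $S'$ have no effect and values absent from $S'$ act as $*$. The parameters $\beta^+_{AD}(S)$ and $\beta^+_{SR}(S)$ of \cite{DM23} equal $\beta^+_{AR}$ by definition.
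\end{remark}

\begin{lemma}\label{L3}
For every partial input $\alpha$, there is a set $H$ of at most $h_C(S)$ attributes with the following property. Let $r$ be open at some $\gamma\subseteq\alpha$, and suppose that $C\in\{AR,EAR\}$ or that $\alpha$ confirms no rule from the group of $r$. Then $H$ meets the remainder of $r$ at $\gamma$.
\end{lemma}

\begin{proof}
Extend $\alpha$ to an input by the value $*$, or by any admissible values if $C=AR$. Let $\xi$ be the path of this input in a tree of depth $h_C(S)$ solving $C(S)$, and let $H$ be the set of attributes queried on $\xi$.

The path confirms no rule other than $r$ in the group of $r$: for $AR$ and $EAR$ there is none, and otherwise we use that $*$ occurs in no rule. By \eqref{E1}, $\xi$ refutes or confirms $r$. If $H$ missed the remainder, all equations of $K(\xi)$ on $A(r)$ would lie in $\gamma$. Then $\gamma$ would refute or confirm $r$, which is impossible for an open rule.
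\end{proof}

\begin{theorem}[{\cite[Theorem 4]{DM23}}]\label{T4}
For $C\in\{AR,EAR,EAD,ESR\}$,
\[
\max\{d',\beta_C\}\le h_C(S)\le d'\beta_C^+ .
\]
Moreover, $h_{AD}(S)$ and $h_{SR}(S)$ are at most $d(S)\beta_{AR}^+$.
\end{theorem}

\begin{proof}
Lemma \ref{L3} with $\gamma=\alpha$ gives $\beta_C\le h_C(S)$. Next, take a minimal rule $r$ of length $d'$ and extend $K(r)$ to an input as in that lemma. By \eqref{E1}, its path confirms a rule $r'$ from the group of $r$. We have $K(r')\subseteq K(r)$, because $r'=r$ for $AR$ and the added values are $*$ otherwise. By minimality, $K(r')=K(r)$, so $d'\le h_C(S)$.

The upper bound uses the rounds of \cite{DM23}. While there are open rules, query a set of at most $\beta_C^+$ attributes meeting all largest remainders. Every round lowers the largest cardinality of a remainder, so at most $d'$ rounds occur. Finally, a tree solving $AR(S)$ satisfies (i) and (ii) for $AD(S)$ and $SR(S)$ as well.
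\end{proof}

\subsection{Algorithms}

The simulation in \cite{DM23} builds a node cover out of whole rules in every round and guarantees depth at most $h_C(S)^3$ for the four problems under consideration. The greedy version in \cite{DM24} guarantees $h_{EAR}(S)^3\ln(k(S)+1)+h_{EAR}(S)$ for $EAR$. One can dispense with the covers and query one rule at a time, as in the certificate argument of \cite{BI87,HH87,T89}.

\medskip\noindent\emph{Algorithm} $\mathcal{A}^C$

\smallskip\noindent Start with $\alpha=\emptyset$. While some rule is open at $\alpha$, take the first open rule with a largest remainder, query all attributes of this remainder, and add the answers to $\alpha$. At the end, output the rules confirmed by $\alpha$.

\begin{theorem}\label{T5}
For $C\in\{AR,EAR,EAD,ESR\}$, the algorithm $\mathcal{A}^C$ traces in polynomial time the path of a given input in a decision tree that solves $C(S)$ and has depth at most $(d')^2\beta_C^+\le h_C(S)^3$. For $C\in\{AR,EAR,ESR\}$, the depth is also at most $d'h_C(S)\le h_C(S)^2$.
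\end{theorem}

\begin{proof}
The output is correct because no rule is open at the end. Suppose that there are $t\ge1$ rounds. Let $\alpha_s$ be the partial input before round $s$ and $R_s$ the remainder queried in this round. The sets $R_1,\ldots,R_t$ are nonempty, pairwise disjoint, and of cardinality at most $d'$. So $t\le|A(S)|$, the time is polynomial, and at most $d't$ queries are made.

Consider the rounds with $|R_s|=\ell$, and let $p$ be the first of them. The rule chosen in such a round $s$ was open at $\alpha_p$, where its remainder contained $R_s$ and had at most $\ell$ elements. So these sets $R_s$ are disjoint largest remainders at $\alpha_p$, and there are at most $\beta_C^+$ of them. Summing over $\ell$ gives $t\le d'\beta_C^+$.

For $C\in\{AR,EAR,ESR\}$, apply Lemma \ref{L3} with $\alpha=\alpha_t$ and $\gamma=\alpha_1,\ldots,\alpha_t$. This is allowed for $ESR$, since a rule is open at $\alpha_t$ and so $\alpha_t$ confirms no rule. The set $H$ meets each of the disjoint sets $R_s$, whence $t\le h_C(S)$. The remaining inequalities follow from Theorem \ref{T4}.
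\end{proof}

The tree traced by $\mathcal{A}^{AR}$ also solves $AD(S)$ and $SR(S)$, which recovers the bound $d(S)^2\beta_{AR}^+$ of \cite{DM23} for these two problems.

\section{Conclusion}\label{S8}

For fixed $k$ and $d$, a decision tree can be constructed in polynomial time exactly when \eqref{E2} holds. In that case, it is enough to query the attributes in any order. In every other case, the systems $S_n$ require at least $q^n$ terminal nodes. The same systems settle the question for acyclic decision graphs. We obtained a polynomial time simulation with a quadratic bound on the depth for $AR$, $EAR$, and $ESR$, and we do not know whether one exists for $EAD$.

\end{document}
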